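# Private Gradient Descent for Matrix Completion: Minimax Error Bounds and Spectrum-Specific Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the minimax error of matrix completion under user-level joint differential privacy. With $n$ users, $m$ items and about $k$ noisy ratings per user, the optimal mean squared error for bounded rank-$r$ matrices is
$$\min\Big\{1,\ \frac rk+\frac{rm}{\varepsilon n\sqrt k}\Big\}.$$
For the corresponding nuclear-norm ball, it is the square root of this quantity.

One polynomial-time algorithm attains both rates. It needs no incoherence, spectral gap, warm start or knowledge of the rank, and its error adapts to the spectrum of the matrix. For well-conditioned matrices and noiseless ratings, a refinement reaches entrywise error $\alpha$ at a cost polylogarithmic in $1/\alpha$.

## 1 INTRODUCTION

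A recommender system predicts each user's missing ratings from the ratings of everyone else. *Joint differential privacy* (Kearns et al., 2014) requires that the predictions shown to all other users reveal little about any one user's data. Jain et al. (2018) gave the first accuracy guarantee for matrix completion in this model. Their estimator is consistent when there are $n\gg m^{5/4}$ users, each rating $\sqrt m$ of the $m$ items. They left open the optimal dependence of the error on the numbers of users and items.

Later work obtained better bounds for incoherent matrices of exactly low rank, paying polynomial factors in the rank and condition number (Chien et al., 2021; Wang et al., 2023). To our knowledge, the minimax rate was not known for either the nuclear-norm ball or the class of bounded low-rank matrices. We find both.

The natural approach adds noise to the $m\times m$ Gram matrix of the ratings and takes its leading eigenvectors. With few ratings per user, this needs about $m^{3/2}$ users. The same exponent arises when one perturbs the sufficient statistics of a linear regression. There, Brown et al. (2024) showed that plain private gradient descent (DP-GD) avoids it. Their idea is that DP-GD without clipping is a Gaussian process with an explicit law. One can read from that law that every individual gradient stays far below its worst-case size. A small clipping threshold then provides privacy without changing the run.

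We use this idea to find a subspace. Our algorithm starts from pure noise and runs DP-GD repeatedly, feeding each output back as the next regression target. The whole run is one Gaussian process whose covariance is a function of the Gram matrix. Its variance grows along the directions that carry signal and stays small along the others.

### 1.1 Our Results

**Formal Guarantees for Accuracy.** Privacy holds for every input. For accuracy we use the usual sampling model.

**Definition 1.1 (Generative Setting).** Let $M\in[-1,1]^{n\times m}$ be arbitrary. The ratings $R_{ij}\in[-1,1]$ are independent with means $M_{ij}$. Each rating is observed independently with a known probability $p\ge\max\{1/n,1/m\}$. User $i$ holds the observed entries of row $i$. We write $k=pm$.

We measure error by $\mathrm{err}(\hat M)=\|\hat M-M\|_F^2/(nm)$. Let $e_l=\sigma_l(M)^2/(nm)$, so that $\sum_l e_l\le1$. For a privacy budget $\rho\le 1$ in the sense of zero-concentrated differential privacy (zCDP), set
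$$a=\frac1k+\frac m{nk},\qquad b=\frac{m}{n\sqrt{k\rho}} .$$

**Theorem 1.2 (Informal).** *Algorithm 1 publishes a $\rho$-zCDP subspace, from which each user computes her own predictions. For every $M$, with high probability,*
$$\mathrm{err}(\hat M)\le\tilde O\Big(\sum_l\min\Big\{e_l,\ a+\frac{b^2}{e_l}\Big\}\Big).$$

Theorem 2.8 is the formal statement. Each summand is at most $\min\{e_l,a+b\}\le\sqrt{e_l(a+b)}$. This gives the first two rows below; the third follows by substitution.

| Assumption on $M$ | Error, up to logarithms |
|---|---|
| rank at most $r$ | $r(a+b)$ |
| nuclear norm at most $\sqrt{rnm}$ | $\sqrt{r(a+b)}$ |
| rank $r$ and $e_r=\Omega(1/r)$ | $ra+(rb)^2$ |

In the regime of Jain et al., with $k=\sqrt m$ and constant $r$ and $\rho$, the number of users falls from $m^{5/4}$ to $\tilde O(m^{3/4})$. With polylogarithmically many ratings per user, $\tilde O(m)$ users suffice.

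**Lower Bounds.** No $(\varepsilon,\delta)$-jointly private algorithm improves the first two rows by more than logarithmic factors, whatever its running time (Theorem 4.2).

**Formal Guarantees for Noiseless Ratings.** Suppose $M$ has rank $r$, its nonzero $e_l$ are of order $1/r$, and the ratings are exact. Then $k=\tilde O(r)$ and $n=\tilde O(rm/\sqrt{k\rho})$ suffice to recover every entry to within $\alpha$. The accuracy $\alpha$ enters only through logarithms (Theorem 3.1).

### 1.2 Techniques

Let $Y$ be the matrix of observed ratings, with zeros in the missing positions. Let $y_i$ be its rows and $G=Y^\top Y$. For a public matrix $X$, consider the regression problem $\min_W\|YW-YX\|_F^2$. Gradient descent from $W=0$, stopped at time $1/\tau$, returns roughly $(I-\exp(-G/\tau))X$. This is a soft projection onto the eigenvectors of $G$ with eigenvalue above $\tau$. We double the output and repeat:
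$$X_{t+1}\approx2\big(I-\exp(-G/\tau)\big)X_t+\text{noise}.$$

All directions well above $\tau$ grow at the same rate, however different their eigenvalues are. Thus no orthogonalization or deflation is needed, and the recurrence stays linear. As in Brown et al., the iterates are then exactly Gaussian given the data.

The gradient of user $i$ has the form $y_iy_i^\top Z$. By the Gaussian law, the size of $y_i^\top Z$ is governed by the projection of $y_i$ onto the leading eigenspace of $G$. Although $\|y_i\|^2$ can be about $k$, we prove that this projection has squared norm $O(k^2/m)$ for every user. The proof uses only the boundedness of $M$ and the randomness of the observations. It lowers the clipping threshold, and hence the noise, by a factor of about $\sqrt{m/k}$. That is the gap between Gram-matrix perturbation and our lower bound.

### 1.3 Limitations and Future Work

We assume uniform sampling, whereas real ratings concentrate on popular items. We have not optimized the logarithmic factors, and we report no experiments. Our lower bounds use noisy ratings, so they do not show that the noiseless result is optimal. That result also depends polynomially on a conditioning parameter, and its algorithm splits the sample.

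### 1.4 Related Work

**Private Matrix Completion.** McSherry and Mironov (2009) built a private recommender from a noisy covariance matrix. Jain et al. (2018) analyzed a private Frank–Wolfe method on the nuclear-norm ball. Chien et al. (2021) analyzed private alternating least squares from a good initial point, and studied noisy power iteration as a way to find one. For constant rank, incoherence and condition number, their method already works with $\tilde O(m)$ users and polylogarithmically many ratings each. Wang et al. (2023) studied gradient methods on a low-rank factorization. Theorem 1.2 removes the structural assumptions of these last two works and has optimal dependence on the rank. Their error bounds also retain a privacy term that decays only polynomially in $n$, which Theorem 3.1 avoids.

**Private PCA.** Dwork et al. (2014) analyzed Gram-matrix perturbation, and Hardt and Price (2014) analyzed the noisy power method. Recent papers study clipped or filtered power iteration, either for Gaussian-like samples (Ene and Nguyen, 2026; Gu et al., 2026) or in terms of the coherence of the input (Nguyen et al., 2026; Le et al., 2026). Several of them also argue that clipping is inactive.

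**Borrowed Tools.** The Gaussian description of DP-GD, the coupling with an unclipped run, and the use of a deterministic no-clipping condition come from Brown et al. (2024). Our other ingredients have the following origins.

- Completion by singular value thresholding is analyzed by Koltchinskii et al. (2011) and Chatterjee (2015).
- Frostig et al. (2016) use regression as a soft spectral projection. Our last step is a Gaussian range finder (Halko et al., 2011).
- Lemma 2.6 combines a Neumann series for eigenvectors (Jain and Netrapalli, 2015; Eldridge et al., 2018) with a leave-one-out argument (see Abbe et al., 2020).
- Section 3 combines alternating updates on fresh samples (Jain et al., 2013) with clipping thresholds that shrink with the error (see Varshney et al., 2022).
- Our lower bound adapts fingerprinting (Bun et al., 2014) in the score-attack form of Cai et al. (2023).

## 2 Private Gradient Descent for Matrix Completion

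**Notation.** For a matrix $B$, we write $\|B\|$ for the operator norm, $B_{i\cdot}$ for row $i$, and $B_{[q]}$ for the rank-$q$ truncation of its singular value decomposition. Let $\mathtt{CLIP}_\gamma(B)=B\cdot\min\{1,\gamma/\|B\|_F\}$. The eigenvalues of $G=Y^\top Y$ are $\lambda_1\ge\dots\ge\lambda_m$, with orthonormal eigenvectors $v_l$. Given a failure probability $\beta\in(0,1)$, let $L=\lceil C_0\ln(2nm/\beta)\rceil$ for a sufficiently large absolute constant $C_0$.

### 2.1 Algorithm

The algorithm takes an integer $\bar r\in[1,k]$. The default $\bar r=\lfloor k\rfloor$ works for every $M$. If a smaller upper bound on the rank is known, it may be used instead. Set
$$\zeta=L\sqrt{np+k},\qquad \tau_0=(36L\zeta)^2,\qquad \tau_1=\frac{13L^2k^{3/2}}{\sqrt\rho},\qquad \tau=\tau_0+\tau_1,$$
$$s=L\bar r,\qquad \gamma=9k\sqrt{Lsp},\qquad \nu^2=\frac{2L\gamma^2}{\rho},\qquad \omega=\frac\nu\tau,$$
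$$J=\lceil k\rceil,\qquad \eta=\frac1{J\tau},\qquad T=\lfloor\log_2(1/\omega)\rfloor .$$
Here $\tau_0$ is the level of the sampling noise and $\tau_1$ is the level of the privacy noise. The server accesses the data only through
$$\mathtt{Grad}(Z;v)=\sum_{i=1}^n\mathtt{CLIP}_\gamma(y_iy_i^\top Z)+N,$$
where $N$ has fresh independent $\mathcal N(0,v)$ entries.

> **Algorithm 1** (Iterated DP-GD)
>
> 1. Draw $X_0\in\mathbb R^{m\times s}$ with independent $\mathcal N(0,\omega^2)$ entries.
> 2. For $t=0,\dots,T-1$:
>    - Set $W\gets0$.
>    - Repeat $J$ times: $W\gets W+\eta\cdot\mathtt{Grad}(X_t-W;\,J\nu^2)$.
>    - Set $X_{t+1}\gets2W$.
> 3. Set $F\gets\mathtt{Grad}(X_T;\,\nu^2)$.
> 4. Publish the projector $\Pi$ onto the left singular vectors of $F$ with singular value above $\tau_1\sqrt s$.
> 5. User $i$ predicts $\hat M_{i\cdot}=y_i^\top\Pi/p$.

**Lemma 2.1.** *The parameters satisfy $0\le T\le L-1$, and the release of $(F,\Pi)$ is $\rho$-zCDP.*

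The predictions are therefore jointly private; see Appendix A.1. Omitted proofs are in Appendix B.

### 2.2 The Iterates, With and Without Clipping

The *unclipped run* uses the same parameters and Gaussian draws as Algorithm 1, but omits $\mathtt{CLIP}_\gamma$. The coupling of Brown et al. takes the following form, which follows by induction over the calls to $\mathtt{Grad}$.

**Lemma 2.2 (Coupling).** *If every matrix $y_iy_i^\top Z$ formed in the unclipped run has Frobenius norm at most $\gamma$, then the two runs coincide.*

We prove our probabilistic statements for the unclipped run and intersect them with this event. We never condition on it.

**Lemma 2.3.** *Fix $Y$ with $\|G\|\le k\tau$ and consider the unclipped run. Each argument $Z$ of $\mathtt{Grad}$, and also the matrix $F$, has independent centered Gaussian entries when written in the basis $(v_l)$. The variance in row $l$ depends only on $\lambda=\lambda_l$.*

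1. *For $Z$, it is at most $4$. It is at most $7\omega^2$ if $\lambda\le\tau/4$.*
2. *For $F$, it is at most $3\lambda^2+\nu^2$. It is at most $2\nu^2$ if $\lambda\le\tau/4$, and at least $\lambda^2/9$ if $\lambda\ge L\tau$.*

### 2.3 A Condition that Rules Out Clipping

Let $q$ be the number of eigenvalues of $G$ above $\tau/4$.

**Condition 2.4 (No-Clipping Condition).**

- (i) $\|G\|\le k\tau$ and $q\le\bar r$.
- (ii) $\|y_i\|^2\le Lk$ for every $i$.
- (iii) Every row of $Y_{[q]}$ has squared norm at most $8pk$, and every column has squared norm at most $8p^2n$.

The column bound is needed only in Section 3.

**Lemma 2.5 (No Clipping).** *Under Condition 2.4, the two runs coincide with probability at least $1-\beta/3$.*

The next lemma is the main step. It assumes nothing about the singular vectors of $M$.

**Lemma 2.6.** *In the generative setting, suppose $\bar r\ge\min\{\operatorname{rank}M,\lfloor k\rfloor\}$. With probability at least $1-\beta/3$, Condition 2.4 holds and $\|Y-pM\|\le\zeta$.*

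### 2.4 Analyzing Algorithm 1

The published subspace has small dimension and nearly contains every strong eigenvector.

**Lemma 2.7.** *Assume Condition 2.4(i). Let $V_q=(v_1,\dots,v_q)$, and let $D$ be the diagonal matrix of the standard deviations of the first $q$ rows of $F$ in Lemma 2.3. With probability at least $1-\beta/3$, the unclipped run satisfies*
$$\operatorname{rank}\Pi\le q,\qquad \|(I-\Pi)V_qD\|\le4\tau_1,$$
*and, if $q\ge 1$, also $\sigma_q(F)\ge\sqrt s\,\big(\tfrac12\min_lD_{ll}-\tau_1\big)$.*

**Theorem 2.8 (Main Accuracy Claim).** *In the generative setting, let $0<\rho\le1$ and run Algorithm 1 with $\bar r\ge\min\{\operatorname{rank}M,\lfloor k\rfloor\}$. For an absolute constant $C$, with probability at least $1-\beta$,*
$$\mathrm{err}(\hat M)\le CL^6\sum_{l:\,e_l>0}\min\Big\{e_l,\ a+\frac{b^2}{e_l}\Big\}.$$

The algorithm makes $O(Lk)$ calls to $\mathtt{Grad}$ and computes one singular value decomposition. Each call takes $O(s)$ operations per observed rating and per item.

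## 3 Recovering the Matrix from Noiseless Ratings

Call $M\in[-1,1]^{n\times m}$ *$(r,\kappa)$-regular* if it has rank $r$ and $1/(\kappa r)\le e_r\le e_1\le\kappa/r$. Any rank-$r$ matrix whose largest entry has magnitude one is regular with
$$\kappa=\frac{\sigma_1^2}{\sigma_r^2}\cdot\frac{nm}{\|M\|_F^2}.$$
For a $\mu$-incoherent matrix, this is at most $\mu^2r(\sigma_1/\sigma_r)^4$.

### 3.1 Method

In this section $R=M$, and $r$ and $\kappa$ are known. For a target accuracy $\alpha\in(0,1)$, enlarge $L$ to $\lceil C_0\ln(2nm\kappa/(\alpha\beta))\rceil$.

We first split the observations into $2L+2$ batches. Choose $p'$ with $1-(1-p')^{2L+2}=p$. For each observed entry, draw its batch memberships as independent Bernoulli$(p')$ bits, conditioned on at least one being nonzero. The batches are then independent samples at rate $p'\ge p/(2L+2)$. Inside Algorithm 2 and its analysis, $p$ and $k$ refer to one batch.

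Let $\mathtt{Sum}_\gamma(g_i)$ denote $\sum_i\mathtt{CLIP}_\gamma(g_i)$ plus Gaussian noise of variance $8L\gamma^2/\rho$ in each entry. For an absolute constant $C_1$ fixed in the proof, set
$$\xi_h=(\kappa L)^{C_1}2^{-h},\qquad \gamma_h=\frac{2\xi_0\xi_h\sqrt{Lkm}}{p},\qquad \gamma'=4\xi_0^2m .$$
The server keeps a public matrix $V\in\mathbb R^{m\times r}$, and user $i$ keeps a private vector $u_i\in\mathbb R^r$. Her *residual* $z_i$ on a batch equals $(M_{i\cdot}^\top-Vu_i)/p$ on her entries in that batch and zero elsewhere.

> **Algorithm 2** (Refinement)
>
> 1. Run Algorithm 1 on the first batch with $\bar r=r$ and budget $\rho/2$. Let $V$ hold the top $r$ left singular vectors of $F$.
> 2. On a new batch, set $u_i\gets V^\top y_i/p$.
> 3. For $h=0,\dots,L-1$:
>    - Compute residuals on a new batch. Publish an orthonormal basis $V'$ for the columns of $V\cdot\mathtt{Sum}_{\gamma'}(u_iu_i^\top)+\mathtt{Sum}_{\gamma_h}(z_iu_i^\top)$.
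>    - Compute residuals on another new batch. Set $u_i\gets V'^\top(Vu_i+z_i)$, and then $V\gets V'$.
> 4. User $i$ predicts $Vu_i$.

### 3.2 Formal Guarantees

**Theorem 3.1.** *There is an absolute constant $C$ such that the following holds whenever $0<\rho\le1$ and $r(a+b)\le(\kappa L)^{-C}$. The public transcript of Algorithm 2 is $\rho$-zCDP on all inputs. If $M$ is $(r,\kappa)$-regular and the ratings are noiseless, then $\max_{i,j}|\hat M_{ij}-M_{ij}|\le\alpha$ with probability at least $1-\beta$.*

## 4 Lower Bounds

Fix $\varepsilon\le1$ and $\delta\le1/(8n)$, and let $b_\varepsilon=m/(\varepsilon n\sqrt k)$. Below, $c>0$ is an absolute constant.

The hard instances have $h$ known groups of $n_0$ users each, with $hn_0\le n$. All remaining users rate every item zero. The users in a group give $\pm1$ ratings with a common mean vector $\theta\in[-\frac12,\frac12]^m$. The coordinates of these vectors are drawn independently from the density $2\cos^2(\pi x)$.

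**Lemma 4.1.** *Let $x=n_0/n$. On this random instance, every $(\varepsilon,\delta)$-jointly private algorithm has*
$$\mathbf E\,\mathrm{err}(\hat M)\ge c\,h\min\Big\{x,\ \frac m{nk}+\frac{b_\varepsilon^2}{x}\Big\}.$$
*With the term $b_\varepsilon^2/x$ removed, the bound holds for every algorithm.*

Each group thus contributes a term of the same shape as a summand in Theorem 2.8.

**Theorem 4.2 (Minimax Rates).** *Let $r\ge1$ be an integer and $\Psi=\min\{1,\ r/k+rb_\varepsilon\}$. In the generative setting, the minimax expected error of $(\varepsilon,\delta)$-jointly private algorithms is*

- *at least $c\Psi$ over matrices of rank at most $r$;*
- *at least $c\sqrt\Psi$ over matrices of nuclear norm at most $\sqrt{rnm}$.*

*For $\delta>0$, Algorithm 1 with predictions truncated to $[-1,1]$ attains both bounds up to a factor polylogarithmic in $nm/\delta$.*

## A Preliminaries

### A.1 Differential Privacy

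Two inputs are *neighbors* if they differ in the data of one user, including which items she rated. An algorithm is *$(\varepsilon,\delta)$-jointly private* if, for all neighbors differing in user $u$ and all events $\mathcal S$ determined by the predictions for users other than $u$,
$$\Pr[\mathcal S]\le \exp(\varepsilon)\Pr{}'[\mathcal S]+\delta .$$
The two probabilities refer to the two inputs.

A release is *$\rho$-zCDP* if, on neighbors, the Rényi divergence of each order $t>1$ between its laws is at most $\rho t$.

**Claim A.1 (Bun and Steinke, 2016).** *Adding Gaussian noise of variance $v$ to a query of $\ell_2$-sensitivity $2\gamma$ is $(2\gamma^2/v)$-zCDP. Budgets add under adaptive composition. A $\rho$-zCDP release is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differentially private.*

If each user's predictions depend only on her own data and an $(\varepsilon,\delta)$-private release, they are $(\varepsilon,\delta)$-jointly private (Hsu et al., 2014). For $\varepsilon\le1$ and $\delta\le 1/8$, it suffices to take $\rho=\varepsilon^2/(9\ln(1/\delta))$.

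### A.2 Linear Algebra

We use Weyl's inequality, $|\sigma_l(A+E)-\sigma_l(A)|\le\|E\|$, and the following standard fact.

**Fact A.2.** *If $Y=A+E$, then $\|Y_{[q]}-A\|_F\le\|A_{[q]}-A\|_F+3\sqrt q\,\|E\|$.*

*Proof.* Put $x=\|Y_{[q]}-A\|_F$ and $x'=\|A_{[q]}-A\|_F$. Expanding $\|Y_{[q]}-Y\|_F^2\le\|A_{[q]}-Y\|_F^2$ gives
$$x^2-x'^2\le2\langle E,Y_{[q]}-A_{[q]}\rangle\le2\sqrt{2q}\,\|E\|(x+x').$$
The claim follows on dividing by $x+x'$. ∎

### A.3 Concentration Inequalities

**Claim A.3 (Matrix Bernstein; Tropp, 2012).** *Let $B_j$ be independent centered $d_1\times d_2$ matrices with $\|B_j\|\le H$. Suppose $\|\sum_j\mathbf EB_jB_j^\top\|$ and $\|\sum_j\mathbf EB_j^\top B_j\|$ are at most $v$. Then*
$$\Pr\Big[\big\|\textstyle\sum_jB_j\big\|\ge t\Big]\le(d_1+d_2)\exp\Big(-\dfrac{t^2/2}{v+Ht/3}\Big).$$

In particular, $\|\sum_jB_j\|\le\frac L4(\sqrt v+H)$ except with probability $(d_1+d_2)\exp(-L/11)$. For vectors, one can take $v=\sum_j\mathbf E\|B_j\|^2$.

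**Claim A.4 (Davidson and Szarek, 2001).** *Let $\Omega$ be a standard Gaussian $d_1\times d_2$ matrix with $d_1\le d_2$. Except with probability $2\exp(-t^2/2)$, all $d_1$ of its singular values lie within $\sqrt{d_1}+t$ of $\sqrt{d_2}$.*

In particular, a standard Gaussian vector in $\mathbb R^s$ with $s\ge L$ has squared norm at most $2s$, except with probability $2\exp(-L/32)$.

Each proof below applies these claims $(nmL)^{O(1)}$ times, and each application fails with probability at most $O(n+m)\exp(-L/32)$. For large $C_0$, the total failure probability within a proof is at most $\beta/3$. This is what we mean by "with high probability."

## B Deferred Proofs

### B.1 Privacy and the Law of the Iterates

**Proof of Lemma 2.1.** We have $\nu^2=162L^2k^2sp/\rho$. Since $s\le Lk$,
$$\omega^2\le\frac{\nu^2}{\tau_1^2}\le\frac{s}{L^2m}\le\frac pL .\tag{1}$$
Thus $T\ge0$. Also $\nu\ge1/\sqrt m$ and $\tau_1/\nu\le2L\sqrt m$, so $1/\omega\le(nmL)^{O(1)}$. Hence $T+1\le L$ for large $C_0$.

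A clipped sum has sensitivity $2\gamma$. Each call in step 2 therefore costs $\rho/(LJ)$, and the call in step 3 costs $\rho/L$. The total is $(T+1)\rho/L\le\rho$. ∎

**Proof of Lemma 2.3.** Put $B=I-\eta G$. Since $\|G\|\le J\tau$, we have $0\preceq B\preceq I$. Let $Z_{t,j}$ be the value of $X_t-W$ after $j$ inner steps. Without clipping, $Z_{t,j+1}=BZ_{t,j}-\eta N_{t,j}$, so
$$Z_{t,j}=B^jX_t-\eta\sum_{u<j}B^{j-1-u}N_{t,u},\qquad X_{t+1}=2(X_t-Z_{t,J}).$$
All coefficients are diagonal in the basis $(v_l)$, and the Gaussian draws are rotation invariant. This proves the claims of Gaussianity and independence.

Fix a row with eigenvalue $\lambda$, and let $c_t$ be the variance of $X_t$ in that row. Put $g=1-(1-\eta\lambda)^J$, so that
$$1-\exp(-\lambda/\tau)\le g\le\min\{1,\lambda/\tau\}.$$
The noise sum in $Z_{t,j}$ has variance at most $\eta^2J\cdot J\nu^2=\omega^2$. Therefore $c_0=\omega^2$ and
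$$4g^2c_t\le c_{t+1}\le4g^2c_t+4\omega^2 .$$
Our choice of $T$ gives $\frac14<4^T\omega^2\le1$. We draw three conclusions.

- For all $\lambda$ and all $t\le T$, we have $c_t\le\frac73\cdot4^t\omega^2\le3$.
- If $\lambda\le\tau/4$, then $c_{t+1}\le c_t/4+4\omega^2$, so $c_t\le6\omega^2$.
- If $\lambda\ge L\tau$, then $c_T\ge g^{2T}/4\ge(1-2L\exp(-L))/4\ge1/9$.

An argument of $\mathtt{Grad}$ has variance at most $c_t+\omega^2$, and $F=GX_T+N$ has variance $\lambda^2c_T+\nu^2$. Both parts follow, using $\tau\omega=\nu$. ∎

### B.2 Clipping

**Proof of Lemma 2.5.** Fix a user $i$ and an argument $Z$ of the unclipped run. The projection of $y_i$ onto the span of $v_1,\dots,v_q$ is row $i$ of $Y_{[q]}$. By Lemma 2.3, Condition 2.4 and (1), the $s$ entries of $y_i^\top Z$ are independent centered Gaussians with a common variance of at most
$$4\cdot8pk+7\omega^2\cdot Lk\le39pk .$$
With high probability, $\|y_i^\top Z\|^2\le78spk$ for all users and all $TJ+1$ calls. Then
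$$\|y_iy_i^\top Z\|_F^2\le Lk\cdot78spk\le\gamma^2,$$
and Lemma 2.2 applies. ∎

**Proof of Lemma 2.6.** Write $Y=A+E$ with $A=pM$. The entries of $E$ are independent and centered, with magnitude at most $2$ and variance at most $p$.

**Conditions (i) and (ii).** By Claim A.3, with high probability $\|E\|\le\zeta$ and each user has at most $Lk$ ratings. The latter gives (ii). Since $\|A\|_F^2\le npk$, we have $\|G\|\le2npk+2\zeta^2\le k\tau$. For $l\le q$, Weyl's inequality gives
$$\sigma_l(A)\ge\sqrt\tau/2-\zeta\ge\sqrt\tau/4 .$$
Hence $q\le\operatorname{rank}M$ and $q\le16npk/\tau\le k$. As $q$ is an integer, $q\le\bar r$.

**Setup for Condition (iii).** Define
$$\mathcal A=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix},\qquad \mathcal E=\begin{pmatrix}0&E\\E^\top&0\end{pmatrix}.$$
Indices now range over both users and items. Put $d_i=p\sqrt m$ for a user and $d_i=p\sqrt n$ for an item. Since $|M_{ij}|\le1$ and $np,mp\ge1$, for all indices $i,j$ we have
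$$\|\mathcal A_{i\cdot}\|\le d_i,\qquad d_j\le\zeta d_i,\qquad \sqrt p\,\|\mathcal A\|_F\le\sqrt2\,\zeta d_i .\tag{2}$$
Let $K=9L$. We will show that, with high probability,
$$\|(\mathcal E^t\mathcal A)_{i\cdot}\|\le d_i(K\zeta)^t\qquad\text{for all $i$ and all $t\ge0$.}\tag{3}$$

Let $\mathcal E_{(i)}$ be $\mathcal E$ with row and column $i$ set to zero. It is independent of $\mathcal E_{i\cdot}$, and $\|\mathcal E_{(i)}\|\le\|\mathcal E\|$. Put $H_{i,u}=\mathcal E_{(i)}^u\mathcal A$, and apply Claim A.3 conditionally on $\mathcal E_{(i)}$. With high probability, for all $i$ and all $u<L$,
$$\|\mathcal E_{i\cdot}H_{i,u}\|\le L\Big(\sqrt p\,\|H_{i,u}\|_F+\max_{j\ne i}\|(H_{i,u})_{j\cdot}\|\Big).\tag{4}$$
Given (4) and $\|\mathcal E\|\le\zeta$, the rest of the proof is deterministic.

**Induction.** For $t=0$, (3) is part of (2). Let $1\le t\le L$, and assume (3) for all smaller exponents.

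Expand matrix powers as sums over walks. Splitting a walk from $j\ne i$ at its first visit to $i$ gives
$$(\mathcal E^u\mathcal A)_{j\cdot}=(H_{i,u})_{j\cdot}+\sum_{w=1}^u\big(\mathcal E_{(i)}^{w-1}\mathcal E\big)_{ji}\,(\mathcal E^{u-w}\mathcal A)_{i\cdot}\,.$$
The $w$-th coefficient has magnitude at most $\zeta^w$. For $u<t$, the induction hypothesis and (2) yield
$$\|(H_{i,u})_{j\cdot}\|\le\Big(d_j+d_i\sum_{w\ge1}K^{-w}\Big)(K\zeta)^u\le2\zeta d_i(K\zeta)^u .$$
Also $\sqrt p\,\|H_{i,u}\|_F\le\sqrt2\,\zeta^{u+1}d_i$. So (4) gives $\|\mathcal E_{i\cdot}H_{i,u}\|\le4L\zeta d_i(K\zeta)^u$.

Next, split a walk from $i$ at its last visit to $i$:
$$(\mathcal E^t\mathcal A)_{i\cdot}=(\mathcal E^t)_{ii}\,\mathcal A_{i\cdot}+\sum_{u=0}^{t-1}(\mathcal E^{t-1-u})_{ii}\;\mathcal E_{i\cdot}H_{i,u}.$$
The norm of this row is at most
$$d_i\zeta^t\Big(1+4L\sum_{u<t}K^u\Big)\le d_i\zeta^t(1+8LK^{t-1})\le d_i(K\zeta)^t .$$
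This completes the induction. For $t>L$, (3) follows directly from $\|\mathcal E^t\mathcal A\|\le\zeta^tp\sqrt{nm}$ and $K^t\ge\sqrt{n+m}$.

**Summing the Series.** If $q=0$, there is nothing to prove. Otherwise write $Y_{[q]}=U_q\Sigma V_q^\top$, and let $Q$ stack $U_q$ on top of $V_q$. Then $\|Q\|=\sqrt2$ and $Q\Sigma=\mathcal AQ+\mathcal EQ$. The diagonal entries of $\Sigma$ exceed $\sqrt\tau/2\ge2K\zeta$. Iterating the identity therefore gives the convergent series
$$Q\Sigma=\sum_{t\ge0}\mathcal E^t\mathcal AQ\,\Sigma^{-t}.$$
By (3), row $i$ of $Q\Sigma$ has norm at most $2\sqrt2\,d_i$. The row norms of $U_q\Sigma$ and $V_q\Sigma$ are the row and column norms of $Y_{[q]}$, respectively. This proves (iii). ∎

### B.3 Accuracy

**Proof of Lemma 2.7.** By Lemma 2.3,
$$F=V_qD\Omega_1+V_\perp D_\perp\Omega_2 .$$
Here $\Omega_1$ and $\Omega_2$ are standard Gaussian matrices with $s$ columns, $V_\perp$ holds the remaining eigenvectors, and $\|D_\perp\|\le\sqrt2\,\nu$.

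We have $q\le s/L$ and $s\le Lm$. By Claim A.4 with $t=\sqrt s/4$, with high probability all singular values of $\Omega_1$ are at least $\sqrt s/2$ and $\|\Omega_2\|\le3\sqrt{Lm}$. By (1), the second summand of $F$ then has norm at most
$$3\sqrt{2Lm}\;\nu\le\tau_1\sqrt{18s/L}\le\tau_1\sqrt s .$$
Weyl's inequality gives both $\operatorname{rank}\Pi\le q$ and the bound on $\sigma_q(F)$.

By the definition of $\Pi$, we have $\|(I-\Pi)F\|\le\tau_1\sqrt s$. Hence $\|(I-\Pi)V_qD\Omega_1\|\le2\tau_1\sqrt s$. Multiplying on the right by the pseudoinverse of $\Omega_1$ proves the remaining claim. ∎

**Proof of Theorem 2.8.** Work on the events of Lemmas 2.5–2.7. Let $A=pM$, $E=Y-A$ and $\mu_l=\sigma_l(A)^2$. We have
$$p(\hat M-M)=E\Pi-(A-Y_{[q]})(I-\Pi)-Y_{[q]}(I-\Pi).$$
Since $\|E\Pi\|_F\le\sqrt q\,\zeta$, Fact A.2 gives
$$\frac{p^2}3\|\hat M-M\|_F^2\le16q\zeta^2+\sum_{l>q}\mu_l+\sum_{l\le q}\lambda_l\|(I-\Pi)v_l\|^2.\tag{5}$$
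Define $\psi(x)=\min\{x,\tau_0+\tau_1^2/x\}$, with $\psi(0)=0$. For any $t\ge1$,
$$x\le t\tau\quad\Longrightarrow\quad x\le4t^2\psi(x),\tag{6}$$
because either $x\le2t\tau_0$ or $x\le2t\tau_1$. We bound the three terms of (5) in turn.

**First term.** For $l\le q$, we have $\sqrt{\lambda_l}\ge18L\zeta$, so $\mu_l/\lambda_l\in[\frac12,2]$. Hence $\zeta^2\le\psi(\mu_l)$. We also record that $\psi(\lambda_l)\le2\psi(\mu_l)$.

**Second term.** For $l>q$, we have $\mu_l\le(\sqrt\tau/2+\zeta)^2\le\tau$. By (6), $\mu_l\le4\psi(\mu_l)$.

**Third term.** If $\lambda_l<L\tau$, the summand is at most $\lambda_l\le4L^2\psi(\lambda_l)$. Otherwise $D_{ll}\ge\lambda_l/3$, so $\|(I-\Pi)v_l\|\le12\tau_1/\lambda_l$. The summand is then at most $144\tau_1^2/\lambda_l\le144\psi(\lambda_l)$.

Altogether, $p^2\|\hat M-M\|_F^2\le O(L^2)\sum_l\psi(\mu_l)$. To finish, divide by $p^2nm$ and use
$$\frac{\mu_l}{p^2nm}=e_l,\qquad\frac{\tau_0}{p^2nm}=1296L^4a,\qquad\frac{\tau_1}{p^2nm}=13L^2b .\qquad∎$$

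### B.4 Noiseless Ratings (Proof of Theorem 3.1)

**Privacy.** The splitting coins can be drawn in advance for all $nm$ positions, independently of the data. Fix them. Each $u_i$ and $z_i$ is then a function of user $i$'s data and the public transcript. Step 1 costs $\rho/2$, and each of the $2L$ sums costs $\rho/(4L)$.

**Setup.** Splitting changes $a$ and $b$ by factors of $O(L)$, so we may use their values for one batch. Write $x\lesssim y$ if $x\le(\kappa L)^{O(1)}y$, with an absolute exponent that does not depend on the round. Put
$$\phi=\sqrt{ra}+rb,\qquad S=\sqrt{nm/r}.$$
By taking $C$ large, we can make $\phi$ smaller than any fixed negative power of $\kappa L$. In particular, $r\le k$ and $r\le np$.

Let $M=U_*\Sigma_*V_*^\top$ and $\Pi_*=V_*V_*^\top$. The singular values $\sigma_1\ge\dots\ge\sigma_r$ of $M$ lie in $[S/\sqrt\kappa,\sqrt\kappa S]$. For an $n\times m$ matrix $\Delta$ and a matrix $B$ with $m$ rows, define
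$$\|\Delta\|_\circ=\max\Big\{\frac{\|\Delta\|}S,\ \max_i\frac{\|\Delta_{i\cdot}\|}{\sqrt m},\ \max_j\frac{\|\Delta_{\cdot j}\|}{\sqrt n},\ \max_{i,j}\frac{|\Delta_{ij}|}{\sqrt r}\Big\},$$
$$[B]=\max\Big\{\|B\|,\ \sqrt{m/r}\,\max_j\|B_{j\cdot}\|\Big\}.$$
Clearly $[BB']\le[B]\,\|B'\|$. Checking the four parts of $\|\cdot\|_\circ$ separately gives
$$\|PB^\top\|_\circ\le\max\Big\{\frac{\|P\|}S,\ \max_i\frac{\|P_{i\cdot}\|}{\sqrt m}\Big\}\cdot[B].\tag{7}$$
Since $V_*=M^\top U_*\Sigma_*^{-1}$, we have $[V_*]\le\sqrt\kappa$. Also $\|M\|_\circ\le\sqrt\kappa$.

**A Fresh Batch.** Let $U$ have rows $u_i^\top$, and suppose that $\Delta=M-UV^\top$ satisfies $\|\Delta\|_\circ\le\xi$. On a new batch, the residuals form the matrix $\Delta+E$. Given the past, $E$ has independent centered entries of variance at most $\Delta_{ij}^2/p$ and magnitude at most $\xi\sqrt r/p$.

Let $V'$ be any matrix determined before this batch. By Claim A.3, with high probability, for all $i$ and $j$,
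$$\|E\|\lesssim\xi\Big(\sqrt{\tfrac{n+m}p}+\tfrac{\sqrt r}p\Big)\lesssim\phi\xi S,\tag{8}$$
$$\|(E^\top U)_{j\cdot}\|\lesssim\xi\Big(\sqrt{\tfrac np}+\tfrac{\sqrt r}p\Big)\max_{i'}\|u_{i'}\|\lesssim\frac{\phi\xi n}{\sqrt r}\max_{i'}\|u_{i'}\|,\tag{9}$$
$$\|(EV')_{i\cdot}\|\lesssim\xi\Big(\sqrt{\tfrac mp}+\tfrac{\sqrt r}p\Big)\sqrt{\tfrac rm}\,[V']\lesssim\phi\xi\sqrt m\,[V'].\tag{10}$$
The simplifications use $a=\frac1{mp}+\frac1{np}\ge\frac2{p\sqrt{nm}}$ and $ra\le1$.

Now let $V'$ be orthonormal with $[V']\lesssim1$, and put $\Pi'=V'V'^\top$. After the users update their vectors, the estimate is $(M+E)\Pi'$. Its error is
$$\Delta'=M(\Pi_*-\Pi')-(EV')V'^\top .$$
By (7), (8) and (10),
$$\|\Delta'\|_\circ\lesssim[\Pi'-\Pi_*]+\phi\xi,\qquad \|\Delta'\|\lesssim S\big(\|\Pi'-\Pi_*\|+\phi\xi\big).\tag{11}$$

**Initialization.** Apply Lemmas 2.5–2.7 to step 1. Since $\tau/(p^2\sigma_r^2)\lesssim r(a+b)\lesssim\phi$, we have $q=r$ and $\lambda_r\ge L\tau$. Moreover, $\lambda_l/(p^2\sigma_l^2)\in[\frac12,2]$ for $l\le r$.

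Lemma 2.7 gives $\sigma_r(F)\ge\lambda_r\sqrt s/12>\tau_1\sqrt s$. Thus $\Pi$ has rank $r$ and equals $VV^\top$. The lemma also gives $\|(I-\Pi)V_q\|\le12\tau_1/\lambda_r\lesssim\phi$. Since $\|pM-Y_{[r]}\|\le2\zeta$,
$$\|pM(I-\Pi)\|\le2\zeta+\sqrt{\lambda_1}\,\|(I-\Pi)V_q\|\lesssim\phi\,p\sigma_r .$$
The projectors $\Pi$ and $\Pi_*$ have equal rank, so $\|\Pi-\Pi_*\|=\|\Pi_*(I-\Pi)\|\lesssim\phi$.

By Lemma 2.3, the column bound in Condition 2.4(iii), and (1), each entry of $F$ in the standard basis has variance at most
$$24\lambda_1p^2n+2\nu^2\lesssim\lambda_r^2\,r/m .$$
With high probability, therefore, $\|F_{j\cdot}\|\lesssim\lambda_r\sqrt{sr/m}$ for all $j$. Since $\|V_{j\cdot}\|\le\|F_{j\cdot}\|/\sigma_r(F)$, we get $[V]\lesssim1$.

Step 2 is a user update from the estimate zero, whose error is $M$. By (11), the resulting error satisfies $\|\Delta\|_\circ\lesssim1$ and $\|\Delta\|\lesssim\phi S$. Fix $C_1$ so that the first bound is at most $\xi_0$. The following invariant then holds for $h=0$:
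$$\|\Delta\|_\circ\le\xi_h,\qquad\|\Delta\|\le\sigma_r/2 .\tag{12}$$

**Induction Step.** Assume (12) at the start of round $h$. Then $\|u_i\|\le2\xi_0\sqrt m$ and $\|U\|\le2\sigma_1$. Moreover,
$$\sigma_{\min}(U)\ge\sigma_{\min}(U_*^\top U)=\sigma_r\big(U_*^\top(M-\Delta)\big)\ge\sigma_r/2 .$$
By Claim A.3 and $r\le k$, with high probability $\|pz_i\|^2\le L\xi_h^2k$ for all $i$. So neither sum clips any term.

Let $N'$ and $N$ be the noise matrices in the first and second sums. By Claim A.4, with high probability,
$$\|N'\|\lesssim m\sqrt{r/\rho}\le rb\,S^2,\qquad[N]\lesssim\gamma_h\sqrt{m/\rho}\lesssim\xi_h\,rb\,S^2 .$$
The server forms
$$V(U^\top U+N')+(\Delta+E)^\top U+N=V_*H+B,$$
where
$$H=\Sigma_*U_*^\top U+V_*^\top VN',\qquad B=E^\top U+N+(I-\Pi_*)VN' .$$
We have $\sigma_{\min}(H)\ge\sigma_r^2/2-\|N'\|\ge\sigma_r^2/4$. The identity
$$(I-\Pi_*)V=-(I-\Pi_*)\Delta^\top U(U^\top U)^{-1}$$
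and the bound $[\Delta^\top]\le\xi_hS$ give $[(I-\Pi_*)V]\lesssim\xi_h$. Together with (8) and (9), this yields $[B]\lesssim\phi\xi_hS^2$.

Thus $V'$ spans the columns of $Q=V_*+P$, where $P=BH^{-1}$ and $[P]\lesssim\phi\xi_h$. In particular, $[P]\le1/10$. The matrix $\Gamma=(Q^\top Q)^{-1}$ satisfies $\|\Gamma-I\|\le3\|P\|$, and
$$\Pi'-\Pi_*=P\Gamma Q^\top+V_*(\Gamma-I)Q^\top+V_*P^\top .$$
Hence $[\Pi'-\Pi_*]\lesssim\phi\xi_h$ and $[V']=[\Pi']\lesssim1$.

The users update on another new batch, so (11) applies and gives $\|\Delta'\|_\circ\lesssim\phi\xi_h$. For large $C$, this implies (12) for $h+1$.

After $L$ rounds, every entry of $\Delta$ has magnitude at most $\sqrt r\,(\kappa L)^{C_1}2^{-L}$. For large $C_0$, this is at most $\alpha$. ∎

### B.5 Lower Bounds

**Proof of Lemma 4.1.** Fix a group with mean vector $\theta$, and fix a user $i$ in it. Let $\hat\theta$ be her prediction projected onto $[-\frac12,\frac12]^m$; projection can only reduce her error. Put $\mathcal R^2=\mathbf E\|\hat\theta-\theta\|^2$. Data outside the group are independent of $\theta$, so we treat them as internal randomness.

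For a user $u$ in the group, let $g_u\in\mathbb R^m$ be her score vector. Its $j$-th coordinate is $R_{uj}/(1+R_{uj}\theta_j)$ if she rated item $j$, and zero otherwise. Given $\theta$, these coordinates are independent and centered. They have magnitude at most $2$ and variance at most $4p/3$.

Let $g_0$ be the gradient of the log-density of the prior, so $\mathbf E\|g_0\|^2=4\pi^2m$. The prior density vanishes on the boundary. Integrating by parts in each $\theta_j$ therefore gives
$$m=\mathbf E\Big\langle\hat\theta-\theta,\ g_0+\sum_ug_u\Big\rangle .\tag{13}$$

**Without Privacy.** Cauchy–Schwarz in (13) gives $m\le\mathcal R\sqrt m\,(7+2\sqrt{n_0p})$. Hence
$$\frac{\mathcal R^2}m\ge c\min\Big\{1,\frac1{n_0p}\Big\}.\tag{14}$$

**With Privacy.** For $u\ne i$, let $A_u=\langle\hat\theta-\theta,g_u\rangle$. Define $A_u'$ in the same way, but compute $\hat\theta$ after replacing user $u$'s data by a copy that is independent given $\theta$. Then
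$$\mathbf EA_u'=0,\qquad \mathbf E|A_u'|\le\mathcal R\sqrt{4p/3}.$$
Both variables have magnitude at most $2m$.

Condition on $\theta$, the data and the copy. Joint privacy applies, because $\hat\theta$ belongs to a user other than $u$. Integrating the privacy inequality over the tails of the positive and negative parts, and then removing the conditioning, gives
$$\mathbf EA_u\le\sinh(\varepsilon)\,\mathbf E|A_u'|+4\delta m\le2\varepsilon\mathcal R\sqrt p+4\delta m .$$
The terms $g_0$ and $g_i$ contribute at most $8\mathcal R\sqrt m$ to (13). Since $\delta\le1/(8n)$, we obtain $m/2\le\mathcal R\,(8\sqrt m+2\varepsilon n_0\sqrt p)$. Therefore
$$\frac{\mathcal R^2}m\ge c\min\Big\{1,\frac m{\varepsilon^2n_0^2p}\Big\}.\tag{15}$$

These bounds hold for every user in a group, and such users make up a fraction $hx$ of all users. The lemma follows from (14) and (15), since
$$\frac{x}{n_0p}=\frac m{nk},\qquad \frac{xm}{\varepsilon^2n_0^2p}=\frac{b_\varepsilon^2}{x}.\qquad∎$$

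**Proof of Theorem 4.2.**

**The Privacy Term.** Take $n_0=\lfloor n\min\{1,b_\varepsilon\}\rfloor$. This is at least one, because $nb_\varepsilon\ge1$. Then $\frac12\min\{1,b_\varepsilon\}\le x\le b_\varepsilon$, and Lemma 4.1 gives expected error at least $chx$.

Every matrix in the construction has rank at most $h$. Its nuclear norm is at most $\sqrt h\,\|M\|_F\le h\sqrt{xnm}$.

- For the rank class, take $h=\lfloor\min\{r,1/x\}\rfloor$. The error is $\Omega(\min\{1,rb_\varepsilon\})$.
- For the nuclear-norm ball, take $h=\lfloor\min\{\sqrt{r/x},1/x\}\rfloor$. The error is $\Omega(\min\{1,\sqrt{rb_\varepsilon}\})$.

**The Sampling Term.** Exchange the roles of users and items. Use groups of $m_0=\lfloor m/k\rfloor$ items, and put $x=m_0/m\in[\frac1{2k},\frac1k]$. The nonprivate part of Lemma 4.1, applied to the transpose, gives error at least $ch\min\{x,1/k\}=chx$. The same two choices of $h$ give $\Omega(\min\{1,r/k\})$ and its square root. Taking the larger of the privacy and sampling bounds proves both lower bounds.

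**The Upper Bound.** Apply Theorem 2.8 with $\bar r=\lfloor k\rfloor$, $\rho=\varepsilon^2/(9\ln(1/\delta))$ and $\beta=1/(2m)$. Truncation does not increase the error and keeps it at most $4$. The failure event therefore contributes at most $2/k$ to the expectation.

The sum in Theorem 2.8 is at most $r(a+b)$ for matrices of rank at most $r$. On the nuclear-norm ball, it is at most
$$\sqrt{a+b}\,\sum_l\sqrt{e_l}\le\sqrt{r(a+b)}.$$
Finally, $a+b\le1/k+2b$ and $b=3b_\varepsilon\sqrt{\ln(1/\delta)}$. ∎
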